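# Nested Ladders and the Strong Substitute Property under Independent Log-Concave Demands

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when extra initial inventory of one product weakly lowers every optimal order in a single-period model with one-for-one product substitution and linear costs obeying the triangle inequality. We call this the substitute property, and call it strong if total stock also does not fall. For any number of products, we prove that the strong property holds for all independent log-concave demands if and only if the network is a *nested ladder*, a structure recognized by inspecting three products at a time. Under these demands a nested ladder has an M$^\natural$-convex, hence S-convex, expected cost. Every other network violates the strong property for some independent normal demands. We also determine the networks that have the substitute property for every demand distribution. For the plain property under independent log-concave demands, we give the exact condition for three products and prove that the property can fail whenever four products have pairwise distinct substitution margins.

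**Keywords:** S-convexity • product substitution • nonincreasing optimal solutions • total positivity

## 1. Introduction

Chen and Li (2022) motivate S-convexity with a question that they call fundamental. If a firm can meet the demand for one product with another at a cost, does a larger initial stock of one product reduce the orders of all products? They show that an S-convex objective gives this conclusion, but they do not determine when the objective of this model is S-convex.

The obstacle is the expectation. For each demand realization, the cost is the value of a network flow problem and is M$^\natural$-convex in the stock levels. Neither M$^\natural$-convexity nor S-convexity survives averaging. The stochastic examples of Chen and Li (2022) avoid the difficulty by having a quadratic or laminar cost, a diagonal-plus-rank-one Hessian, or only two products. Free downward substitution among three products already has none of these features.

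We address the question for linear substitution costs that obey the triangle inequality. There are three groups of results.

First, we prove a preservation theorem. If products are ranked and each can freely replace those below it, the expected shortage is M$^\natural$-convex for all independent log-concave demands (Theorem 1). Equivalently, the expected maximum of a random walk with independent log-concave steps is M$^\natural$-convex in the drifts. The proof reads the Hessian as an electrical network on a circle, and uses total positivity to show that the voltage is monotone around the circle. With three products, log-concavity of the middle demand is also necessary if the other two may be arbitrary normals (Proposition 2).

Second, we show that these ladders are the only building blocks. The strong substitute property holds for all independent log-concave demands exactly when the network is formed by nesting ladders inside one another (Theorem 2). This also identifies every finite, positively homogeneous convex function whose expectation under all such demands is M$^\natural$-convex (Corollary 1). If the demand distribution is unrestricted, only ladders with at most two rungs may be used (Theorem 3).

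Third, we study the plain substitute property, which places no condition on total stock, under independent log-concave demands (Theorem 4). With three products it holds for one further explicit family. With four or more it fails for generic margins. For symmetric margins, and when all permitted substitutions earn the same margin, the plain and strong properties single out the same networks (Corollary 3). We do not classify the plain property for every network with four or more products and tied margins.

Section 2 reviews the literature. Section 3 defines the model and nested ladders. Section 4 states the characterizations, Section 5 applies them, and Section 6 concludes. Proofs for Sections 3 and 4 are in the appendix.

## 2. Literature Review

### 2.1. Discrete Convex Analysis and Substitutability

Murota and Shioura (2004) establish conjugacy for M$^\natural$-convex functions of continuous variables. Chen and Li (2021, 2022) give Hessian criteria and comparative statics for M$^\natural$-convex and S-convex functions. Galichon et al. (2026) characterize all closed convex functions with submodular conjugates by an exchange property. These results describe the objectives that yield monotone decisions, and we use them as tools. Our question is which networks and distributions produce such objectives.

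Tree structures are a known source of M$^\natural$-convex sums (Murota 2003, Hirai and Murota 2004, Balkanski and Paes Leme 2020), and the sufficiency part of Theorem 3 is of that kind. Theorem 1 is not, because its Hessian involves crossing sets and its conclusion depends on the shape of the densities.

### 2.2. Inventory Models

The substitute property comes from Ignall and Veinott (1969), who use it to prove that myopic policies are optimal. Song and Xue (2007) use a related property for computation.

Our model covers the downward substitution model of Bassok et al. (1999) and single-period transshipment models such as that of Robinson (1990). It is a newsvendor network in the sense of Van Mieghem and Rudi (2002). Netessine et al. (2002) study single-level upgrades and find that changes in demand correlation have alternating effects along the product line. With two products, reversing one coordinate makes lattice methods available; see, for example, Feng et al. (2019). We know of no earlier characterization of the networks that have the substitute property.

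### 2.3. Total Positivity and Electrical Networks

Theorem 1 draws on path switching for totally positive kernels (Karlin and McGregor 1959, Karlin 1968) and on monotone Markov chains (Keilson and Kester 1977). The inequalities linking the two are multiplicative versions of those of Kalmanson (1975). They are also the order-two circular minor inequalities of planar resistor networks (Curtis et al. 1998, Fomin 2001). We need no minors of higher order, which is why log-concavity suffices.

### 2.4. Notations and Terminologies

Let $[n]=\{1,\dots,n\}$. We write $\mathbf e$ for the all-ones vector, $\mathbf e_S$ for the indicator vector of $S$, and $z(S)=\sum_{i\in S}z_i$. A random variable is *log-concave* if it is constant or has a log-concave density. Sums of independent log-concave variables are log-concave.

A convex function $f$ is *M$^\natural$-convex* if, whenever $x,y\in\operatorname{dom}f$ and $x_i>y_i$, there is a direction $d=\mathbf e_i$, or $d=\mathbf e_i-\mathbf e_j$ with $x_j<y_j$, such that
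$$f(x-\alpha d)+f(y+\alpha d)\le f(x)+f(y)$$
for all small $\alpha\ge0$. *S-convexity* also allows $d=\mathbf e_i-\beta\mathbf e_j$ with $\beta>0$. The conjugate of $f$ is $f^*$.

A set $X$ is below a set $Y$ if each point of $X$ is below some point of $Y$ and each point of $Y$ is above some point of $X$. Monotonicity of solution sets refers to this order, at parameters where the sets are nonempty.

## 3. Substitution Networks and Nested Ladders

There are $n$ products. Using one unit of product $i$ to meet one unit of demand $j$ earns the margin $r_{ij}\ge0$. A forbidden substitution has margin zero. Throughout, we assume
$$r_{ij}\le\min\{r_{ii},r_{jj}\},\qquad r_{ij}+r_{jk}\le r_{ik}+r_{jj}\qquad(i,j,k\in[n]).\tag{1}$$
These are triangle inequalities. A product is best used for its own demand, and replacing $k$ by $i$ directly is no worse than doing so through $j$. We call such a matrix $r$ a *network*.

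When stock minus demand equals $z$, the margin lost relative to unlimited stock is
$$Q_r(z)=\sum_j r_{jj}z_j^- -\max\Big\{\sum_{i,j}r_{ij}u_{ij}\ \Big|\ u\ge0,\ \sum_ju_{ij}\le z_i^+,\ \sum_iu_{ij}\le z_j^-\Big\}.\tag{2}$$
Let $D$ be an integrable demand vector and let $G(y)=\mathbb E[Q_r(y-D)]$. Given initial inventory $x$ and unit ordering costs $c$, the set of optimal orders is
$$q^*(x)=\arg\min_{q\ge0}\ \{c^Tq+G(x+q)\}.$$
Linear holding and shortage costs can be absorbed into $c$ and $r$.

**Definition 1.** The *substitute property* holds if $q^*(x)$ is nonincreasing in $x$ for every $c\ge0$. The *strong substitute property* holds if, in addition, the total stock $\mathbf e^T(x+q^*(x))$ is nondecreasing in $x$.

Under the strong property, one more unit of initial inventory displaces at most one ordered unit in total.

**Definition 2.** *Nested ladders* are defined recursively. A single product with margin zero is a nested ladder. Given nested ladders $r^1,\dots,r^m$ on disjoint sets $N_1,\dots,N_m$, where $m\ge1$, and a height $\theta\ge0$, the following network is also a nested ladder:
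$$r_{ij}=\begin{cases}\theta+r^h_{ij},& i,j\in N_h,\\ \theta,& i\in N_h,\ j\in N_{h'},\ h<h',\\ 0,& i\in N_h,\ j\in N_{h'},\ h>h'.\end{cases}\tag{3}$$
The sets $N_h$ are the *rungs* of this step.

**Example 1.**

a. A step with $\theta=0$ places unrelated product families side by side.

b. A step with $m=1$ raises every margin by $\theta$.

c. If $r_{ij}=1$ for $i\le j$ and $r_{ij}=0$ otherwise, we obtain the *simple ladder*. With $m$ products its cost is the total shortage
$$\Lambda_m(z)=\max_{0\le h\le m}\{-(z_1+\dots+z_h)\}.$$

The cost of a nested ladder splits along its construction.

**Proposition 1.** *For the network (3),*
$$Q_r(z)=\theta\,\Lambda_m\big(z(N_1),\dots,z(N_m)\big)+\sum_{h=1}^mQ_{r^h}(z_{N_h}).$$

**Definition 3.** A triple of products is a *twin* if it can be labeled $i,j,k$ so that
$$r_{ik}=r_{jk},\qquad r_{ki}=r_{kj},\qquad \max\{r_{ik},r_{ki}\}\le\min\{r_{ij},r_{ji}\}.$$
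It is a *chain* if it can be labeled so that
$$r_{ij}=r_{jk}=r_{ik}>r_{ji}=r_{kj}=r_{ki}.$$

## 4. Preservation and Characterizations

### 4.1. Preservation under Log-Concave Demands

**Theorem 1.** *If $D_1,\dots,D_m$ are independent and log-concave, then $\mathbb E[\Lambda_m(y-D)]$ is M$^\natural$-convex in $y$.*

The assumption on the densities is sharp already for three products.

**Proposition 2.** *Consider the simple ladder with three products and independent demands, and suppose $D_2$ has a bounded continuous density. The substitute property holds for all normal $D_1$ and $D_3$ if and only if this density is log-concave.*

### 4.2. The Strong Substitute Property

The next theorem is our main result.

**Theorem 2.** *For a network satisfying (1), the following statements are equivalent:*

a. *$G$ is M$^\natural$-convex for all independent log-concave demands.*

b. *The strong substitute property holds for all independent log-concave demands.*

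c. *The strong substitute property holds for all independent normal demands.*

d. *Every triple of products is a twin or a chain.*

e. *The network is a nested ladder.*

Statement (d) can be checked with $O(n^3)$ comparisons. Shifting demands and inventories by the same vector leaves the problem unchanged, so the means in (c) may be taken arbitrarily large.

The network form of the cost need not be assumed in advance. The following corollary applies, in particular, to every two-stage linear program with right-hand side $y-D$ and an everywhere finite second-stage value.

**Corollary 1.** *Let $H:\mathbb R^n\to\mathbb R$ be convex and positively homogeneous. Then $\mathbb E[H(y-D)]$ is M$^\natural$-convex for all independent log-concave demands if and only if $H$ is a linear function plus $Q_r$ for a nested ladder $r$.*

Without log-concavity, chains must be excluded.

**Theorem 3.** *For a network satisfying (1), the following statements are equivalent:*

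a. *$G$ is M$^\natural$-convex for every integrable demand vector, with arbitrary dependence.*

b. *The substitute property holds for all independent bounded demands.*

c. *Every triple of products is a twin.*

### 4.3. The Plain Substitute Property

Call a triple *cyclic* if it can be labeled $1,2,3$ so that
$$r_{ik}\le\min\{r_{ij},r_{jk}\}\qquad\text{and}\qquad r_{ik}r_{jj}\ge r_{ij}r_{jk}\tag{4}$$
for $(i,j,k)=(1,2,3),(2,3,1),(3,1,2)$.

**Theorem 4.** *Consider a network satisfying (1).*

a. *If the substitute property holds for all independent normal demands, then every triple is a twin or is cyclic.*

b. *If $n=3$ and the triple is a twin or is cyclic, then for all independent log-concave demands $G^*$ is submodular and the substitute property holds.*

c. *If the twelve off-diagonal margins among some four products are pairwise distinct, then the substitute property fails for some independent log-concave demands.*

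**Example 2.** Let $r_{ii}=5$, $r_{12}=r_{23}=r_{31}=2$, and $r_{21}=r_{32}=r_{13}=1$. This triple and all nearby ones are cyclic but are neither twins nor chains. Their orders are monotone for all independent log-concave demands, although $G$ need not be M$^\natural$-convex. The proof for these networks uses the extra generality of S-convexity.

## 5. Applications

### 5.1. Downward Substitution

In the model of Bassok et al. (1999), serving class $j$ is worth $a_j$, a leftover unit of product $i$ is worth $s_i$, and each substitution costs $b\ge0$. Both $a$ and $s$ are nonincreasing in the index. Thus $r_{jj}=a_j-s_j$, $r_{ij}=a_j-s_i-b$ for $i<j$, and $r_{ij}=0$ for $i>j$. We assume $r_{ij}>0$ for $i<j$.

**Corollary 2.** *For $n\ge3$, the strong substitute property holds for all independent log-concave demands if and only if $a_2=\dots=a_n$ and $s_1=\dots=s_{n-1}$. For $n=3$, the substitute property holds for all such demands if and only if*
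$$b\,(a_3-s_1-b)\ge(a_2-a_3)(s_1-s_2).$$

**Proof.** Every pair has one positive margin and one zero margin, so no triple is a twin. A triple $i<j<k$ is a chain exactly when $a_j=a_k$ and $s_i=s_j$. For $n=3$, condition (4) reduces to $r_{13}r_{22}\ge r_{12}r_{23}$, which is the displayed inequality. Apply Theorems 2 and 4. □

### 5.2. Transshipment and Flexible Products

**Corollary 3.** *In each of the following cases, the substitute property holds for all independent log-concave demands if and only if the strong property does.*

a. *The network is symmetric. The exact condition is $r_{ik}\ge\min\{r_{ij},r_{jk}\}$ for all distinct $i,j,k$.*

b. *Every off-diagonal margin is $0$ or a fixed $\theta>0$. The exact condition is that the products split into ranked families, with ties allowed, such that each product can replace exactly the members of its family of equal or lower rank.*

**Proof.** In (a), a cyclic triple has six equal off-diagonal margins and is therefore a twin. A symmetric triple is a twin exactly when the smallest of its three pair margins occurs at least twice.

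In (b), condition (4) forces $r_{ik}=\min\{r_{ij},r_{jk}\}$. A cyclic triple is then a chain if exactly two of $r_{12},r_{23},r_{31}$ are positive, and a twin otherwise. All triples are twins or chains exactly when both relations "can replace" and "can replace or be replaced by" are transitive. This is the stated structure.

In both cases, Theorems 2 and 4(a) complete the proof. □

For otherwise identical stores with symmetric shipping costs and profitable transshipment, (a) says that the shipping costs must form an ultrametric. Three equally spaced stores on a road, with shipping cost proportional to distance, fail this test. By (b), one flexible product backing two dedicated products at equal margins also fails.

### 5.3. Capacity Expansion

Suppose the products are reusable capacities that can be added but not removed, with rental costs $c>0$ per period and initial level $x$. Demand in period $t$ is distributed as $D+\mu_t$, where $\mu_1\le\mu_2\le\cdots$ are known.

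If the network is a nested ladder and $D$ has independent log-concave components, Theorem 2 lets us choose $q_t\in q^*(x-\mu_t)$ with $q_1\le q_2\le\cdots$. The plan $x+q_t$ is feasible and minimizes the cost of every period separately. Hence a myopic plan is optimal from every initial capacity vector.

## 6. Conclusion

Under (1) and independent log-concave demands, the strong substitute property is guaranteed exactly for nested ladders. Only ladders with at most two rungs are safe for every distribution, and longer ladders rely on the total positivity that log-concavity supplies.

Two questions remain open. One is the exact condition for the plain property when there are at least four products and some margins coincide. The other is whether Theorem 1 has an analogue in dynamic models where substitution depletes the stock carried forward.

## Appendix. Proofs

We use four results from the literature.

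**(F1)** A closed proper convex function $f$ is M$^\natural$-convex if and only if $f^*(p-t\mathbf e)$ is submodular in $(p,t)$ (Murota and Shioura 2004, theorem 1.1).

**(F2)** A convex $C^2$ function $f$ on $\mathbb R^n$ is M$^\natural$-convex if $(\nabla^2f+\lambda I)^{-1}$ has nonpositive off-diagonal entries and nonnegative row sums at every point and for every $\lambda>0$. If a continuous objective is M$^\natural$-convex in $(x,q)$, then its minimizers $q$ over a box are nonincreasing in $x$, and $\mathbf e^T(x+q)$ is nondecreasing (Chen and Li 2021).

**(F3)** If $f$ is strictly convex and $C^2$ on $\mathbb R^n$, and $\nabla^2f+\lambda I$ is the inverse of an M-matrix at every point and for every $\lambda>0$, then $f$ is S-convex and $f^*$ is submodular (Chen and Li 2022, theorems 2 and 4).

**(F4)** Let $f$ be closed, proper, and convex, with $f^*$ submodular. For $y,y'\in\operatorname{dom}f$ and $0\le\delta_1\le(y'-y)^+$, there is $0\le\delta_2\le(y-y')^+$ with $f(y'-\delta_1+\delta_2)+f(y+\delta_1-\delta_2)\le f(y')+f(y)$ (Galichon et al. 2026, theorem 2.3).

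If $G$ is M$^\natural$-convex, then so is $c^Tq+G(x+q)$, by (F1). Hence (F2) gives the strong substitute property.

Adding independent $N(0,\varepsilon^2)$ noise to each demand changes $G$, and therefore $G^*$, by $O(\varepsilon)$ uniformly. By (F1), when proving that $G$ is M$^\natural$-convex or that $G^*$ is submodular, we may assume that log-concave demands have positive, bounded, continuous densities.

### A.1. Two Preliminary Lemmas

Define
$$\Pi(r)=\{\pi\mid 0\le\pi_j\le r_{jj},\ \ \pi_j-\pi_i\le r_{jj}-r_{ij}\ \text{ for all }i,j\}.$$

**Lemma A.1.** *We have $Q_r(z)=\max_{\pi\in\Pi(r)}(-\pi^Tz)$. The gradient of $Q_r$ jumps only across hyperplanes $z(S)=0$, by $\kappa_S(z)\mathbf e_S$, where $\kappa_S\ge0$ is bounded. If the demands are independent with bounded continuous densities, then $G$ is $C^2$ and*
$$\nabla^2G(y)=\sum_{S\ne\emptyset}w_S\,\mathbf e_S\mathbf e_S^T,\qquad w_S=\int_{z(S)=0}\kappa_S(z)\prod_i\varphi_i(z_i).\tag{A.1}$$
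*Here $\varphi_i$ is the density of $Z_i=y_i-D_i$, and the integral is over all coordinates except one in $S$.*

**Proof.** The linear programming dual of the maximum is an uncapacitated flow problem on $\{0\}\cup[n]$ in which node $i\in[n]$ has net supply $z_i$. Arcs $(i,0)$, $(0,j)$, and $(i,j)$ cost $0$, $r_{jj}$, and $r_{jj}-r_{ij}$, respectively. By (1), these costs satisfy the triangle inequality. Some optimal flow therefore uses no product as an intermediate node, which gives (2).

Along an edge of $\Pi(r)$, the tight constraints fix some coordinates and tie all the others together. Every edge is thus parallel to some $\mathbf e_S$, which gives the gradient jumps. The distributional Hessian of $Q_r$ is then $\sum_S\kappa_S(z)\,\delta(z(S))\,\mathbf e_S\mathbf e_S^T$, where $\delta$ is the Dirac measure. Convolution gives (A.1). Each $w_S$ is continuous in $y$, because the densities are bounded and continuous and translation is continuous in $L^1$. □

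We abbreviate $w_{\{1,2\}}$ to $w_{12}$, and similarly for other sets.

**Lemma A.2.** *Let $F\subset[n]$ and $i\notin F$. Suppose that $G$, as a function of the coordinates in $F\cup\{i\}$, is $C^2$ near $y$ with Hessian $A$ at $y$, and that $A_{FF}$ is nonsingular. Let $\beta=A_{FF}^{-1}A_{Fi}$. The substitute property implies $\beta\ge0$, and the strong property also implies $\mathbf e^T\beta\le1$.*

*In particular, suppose that $n=3$, that the demands are as in Lemma A.1, and that $w_{12},w_{23}>0$. Then the two properties respectively imply*
$$w_{12}w_{23}\le w_2w_{123}+w_{13}A_{22},\tag{A.2}$$
$$w_{12}w_{23}\le w_1w_3+w_{13}(w_1+w_3+w_{12}+w_{23}).\tag{A.3}$$

**Proof.** The slopes of $G$ in coordinate $j$ lie in $[-r_{jj},0]$. For $j\notin F$, take $c_j>r_{jj}$ and $x_j=y_j$, so that product $j$ is never ordered. For $j\in F$, take $c_j=-\partial_jG(y)\ge0$ and $x_j=y_j-1$. The unique optimal stock is then $y$. By the implicit function theorem, the derivative of $q_F^*$ in $x_i$ is $-\beta$. This proves the first assertions.

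For $F=\{2,3\}$ and $i=1$,
$$\beta_3\det A_{FF}=A_{13}A_{22}-A_{12}A_{23}=w_2w_{123}+w_{13}A_{22}-w_{12}w_{23}.$$
For $F=\{1,3\}$ and $i=2$, expansion shows that $(1-\mathbf e^T\beta)\det A_{FF}$ is the right side of (A.3) minus its left side. Both determinants are positive because $w_{12},w_{23}>0$. □

A violation of Lemma A.2 in a subnetwork extends to the full network: give each remaining product zero demand and zero stock. If the subnetwork has normal demands, the remaining demands may instead be $N(0,\eta^2)$ with $\eta$ small. Indeed, the relevant second derivatives can be moved onto the normal densities of the subnetwork, so they converge as $\eta\to0$.

### A.2. Ladders

**Proof of Proposition 1.** Let $\Sigma$ consist of the vectors that equal $s_h$ on $N_h$, where $\theta\ge s_1\ge\dots\ge s_m\ge0$. By Lemma A.1, it suffices to prove
$$\Pi(r)=\Sigma+\big(\Pi(r^1)\times\dots\times\Pi(r^m)\big).$$
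The inclusion $\supseteq$ follows by adding constraints.

Conversely, given $\pi\in\Pi(r)$, let $s_h$ be the minimum of $\theta$ and all $\pi_i$ with $i\in N_1\cup\dots\cup N_h$. Let $j\in N_h$. For every such $i$ we have $r_{jj}-\pi_j\ge\theta-\pi_i$, and we also have $r_{jj}-\pi_j\ge0$. Hence $0\le\pi_j-s_h\le r^h_{jj}$. The difference constraints within $N_h$ are the same for $r$ and $r^h$, so $\pi_{N_h}-s_h\mathbf e\in\Pi(r^h)$. □

**Lemma A.3.** *Let $\gamma_{ij}=\gamma_{ji}>0$ for distinct $i,j\in\{0,\dots,m\}$, and suppose*
$$\gamma_{ik}\gamma_{jl}\le\min\{\gamma_{ij}\gamma_{kl},\ \gamma_{il}\gamma_{jk}\}\qquad(i<j<k<l).\tag{A.4}$$
*Let $A=\sum_{i<j}\gamma_{ij}\mathbf e_{(i,j]}\mathbf e_{(i,j]}^T$, where $(i,j]=\{i+1,\dots,j\}$. Then $A^{-1}$ has nonpositive off-diagonal entries and nonnegative row sums.*

**Proof.** The matrix $A$ is positive definite. Fix $h\in[m]$, let $y=A^{-1}\mathbf e_h$, and put $v_i=y_1+\dots+y_i$ with $v_0=0$. Then $v$ minimizes
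$$\tfrac12\sum_{i<j}\gamma_{ij}(v_j-v_i)^2-(v_h-v_{h-1}).$$
Write $(\Delta v)_i=\sum_{j\ne i}\gamma_{ij}(v_j-v_i)$. We have $(\Delta v)_i=0$ for $i\notin\{h-1,h\}$, and $v_h-v_{h-1}=y_h>0$. It suffices to show
$$v_h\ge v_{h+1}\ge\dots\ge v_m\ge v_0\ge\dots\ge v_{h-1},$$
since this gives $y_i\le0$ for $i\ne h$ and $\mathbf e^Ty=v_m-v_0\ge0$.

Condition (A.4) is invariant under cyclic rotation of the labels. Rotate them so that $h$ becomes $0$ and $h-1$ becomes $m$. We must show that $v$ is nonincreasing.

For $2\le k\le m-1$, apply (A.4) to $i<k-1<k<l$. It yields a number $\rho_k>0$ with
$$\gamma_{ki}\le\rho_k\gamma_{k-1,i}\quad(i<k-1),\qquad \gamma_{kl}\ge\rho_k\gamma_{k-1,l}\quad(l>k).$$
For any vector $u$,
$$(\Delta u)_k-\rho_k(\Delta u)_{k-1}=\sum_{i\ne k-1,k}(\gamma_{ki}-\rho_k\gamma_{k-1,i})(u_i-u_k)+C_k(u_{k-1}-u_k),$$
where $C_k=\gamma_{k-1,k}+\rho_k\sum_{i\ne k-1}\gamma_{k-1,i}$. If $u$ is nonincreasing, every term of the sum over $i\ne k-1,k$ is nonpositive.

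Choose $\eta_1,\dots,\eta_{m-1}>0$ with $\eta_{k-1}=\rho_k\eta_k$. Scale them down until $\eta_kC_k\le1$ and $\eta_k\sum_{i\ne k}\gamma_{ki}\le1$ wherever these are defined. Let $T$ fix coordinates $0$ and $m$, and let $(Tu)_k=u_k+\eta_k(\Delta u)_k$ otherwise. Then $T$ is the transition matrix of a Markov chain absorbed at $0$ and $m$.

If $u$ is nonincreasing, then
$$(Tu)_{k-1}-(Tu)_k\ge(1-\eta_kC_k)(u_{k-1}-u_k)\ge0\qquad(2\le k\le m-1).$$
All entries of $Tu$ also lie in $[u_m,u_0]$, so $Tu$ is nonincreasing. Start from a nonincreasing $u$ with $u_0=v_0$ and $u_m=v_m$. Because the chain is absorbed almost surely and $Tv=v$, we have $T^Nu\to v$. Thus $v$ is nonincreasing. □

**Proof of Theorem 1.** We may assume that $\xi_i=D_i-y_i$ has a positive, bounded, continuous log-concave density $\psi_i$. Let $W_i=\xi_1+\dots+\xi_i$ and $W_0=0$, so that $\Lambda_m(y-D)=\max_iW_i$.

The gradient jumps by $\mathbf e_{(i,j]}$ where $W_i$ and $W_j$ tie for the maximum. By (A.1), the Hessian has the form in Lemma A.3, and independence gives
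$$\gamma_{ij}=L_iB_{ij}R_j>0\qquad(i<j).\tag{A.5}$$
Here $L_i=\mathbb P(W_h\le W_i\text{ for all }h<i)$ and $R_j=\mathbb P(W_h\le W_j\text{ for all }h>j)$. The factor $B_{ij}$ is the density of $W_j-W_i$ at zero, restricted to paths that stay below $W_i$ in between.

To express these factors, define kernels on $(-\infty,0]^2$ by
$$K_{i,i+1}(s,t)=\psi_{i+1}(t-s),\qquad K_{ik}(s,t)=\int K_{ij}(s,u)K_{jk}(u,t)\,du\quad(i<j<k).$$
All integrals in this proof are over $(-\infty,0]$. Put $f_i(t)=\int K_{0i}(s,t)\,ds$ and $g_j(s)=\int K_{jm}(s,t)\,dt$, with $f_0=g_m=1$. Then
$$L_i=f_i(0),\qquad B_{ij}=K_{ij}(0,0),\qquad R_j=g_j(0).$$

Log-concavity makes each $K_{i,i+1}$ totally positive of order two, meaning that its $2\times2$ minors with increasing arguments are nonnegative. Composition preserves this property, by the Cauchy–Binet formula (Karlin 1968). Each $K=K_{ij}$ therefore satisfies $K(s,0)K(0,t)\le K(0,0)K(s,t)$. For nonnegative functions $f$ and $g$, integration gives
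$$\int f(s)K(s,0)\,ds\int K(0,t)g(t)\,dt\le K(0,0)\iint f(s)K(s,t)g(t)\,ds\,dt.$$
For $i<j<k<l$, we apply this inequality three times.

| $f$ | $K$ | $g$ | Conclusion |
|---|---|---|---|
| $K_{ij}(0,\cdot)$ | $K_{jk}$ | $K_{kl}(\cdot,0)$ | $B_{ik}B_{jl}\le B_{jk}B_{il}$ |
| $f_i$ | $K_{ij}$ | $K_{jk}(\cdot,0)$ | $L_jB_{ik}\le B_{ij}L_k$ |
| $K_{jk}(0,\cdot)$ | $K_{kl}$ | $g_l$ | $B_{jl}R_k\le B_{kl}R_j$ |

By (A.5), the first row gives $\gamma_{ik}\gamma_{jl}\le\gamma_{il}\gamma_{jk}$. The product of the other two rows gives $\gamma_{ik}\gamma_{jl}\le\gamma_{ij}\gamma_{kl}$. Thus (A.4) holds.

Adding $\lambda I$ to the Hessian increases only the weights $\gamma_{i-1,i}$, which never appear on the left of (A.4). Lemma A.3 and (F2) finish the proof. □

**Proof of Proposition 2.** Sufficiency follows from Theorem 1.

For necessity, the factorization in (A.5) does not require log-concavity. We have $w_{13}=0$, and $L_1,R_2>0$ because $D_1$ and $D_3$ are normal. Inequality (A.2), which is trivial when its left side vanishes, becomes $B_{02}B_{13}\le B_{12}B_{03}$.

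Let $\xi_1$ and $\xi_3$ concentrate at $-s$ and $s$, where $s>0$. In the limit we obtain $\psi_2(s)\psi_2(-s)\le\psi_2(0)^2$. Since $y_2$ is arbitrary, the density of $D_2$ is midpoint log-concave. Being continuous, it is log-concave. □

### A.3. Obstructions among Three Products

Consider three products $i,j,k$ and an open orthant with sign vector $\sigma\in\{\pm1\}^3$, where $\sigma_i=1$ and $\sigma_j=-1$. There is either a single shortage or a single surplus, so (2) is solved greedily by margin. On the part of the hyperplane $z_i+z_j=0$ in this orthant,
$$\kappa_{ij}=\begin{cases}(r_{ij}-r_{kj})^+,&\sigma_k=1,\\ (r_{ij}-r_{ik})^+,&\sigma_k=-1.\end{cases}\tag{A.6}$$
We call the pair $\{i,j\}$ *active in $\sigma$* if this number is positive. A pair with equal signs is never active.

The six nonconstant sign vectors correspond to the three rows and three columns of $r$. Each compares the two off-diagonal entries of its row or column. At most one pair is active in it, and none is active exactly when those two entries are equal.

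**Lemma A.4.** *Suppose $\{1,2\}$ is active in $\sigma$ and $\{2,3\}$ is active in $\tau$.*

a. *If $\sigma_2=\tau_2$, the substitute property fails for some independent normal demands.*

b. *If $\tau\ne-\sigma$, the strong substitute property fails for some independent normal demands.*

c. *In every case, the substitute property fails for some independent bounded demands.*

**Proof.** Let $P=\{k\mid\sigma_k=\tau_k\}$. Take $Z_k\sim N(\sigma_k,\varepsilon^2)$ for $k\in P$ and $Z_k\sim N(0,1)$ otherwise. As $\varepsilon\to0$, the weights in (A.1) behave as follows.

- Every $w_S$ is $O(1/\varepsilon)$, since it is at most a constant times the density of $Z(S)$ at zero. For the same reason, $w_k$ is exponentially small when $k\in P$.
- Both $w_{12}$ and $w_{23}$ are at least a positive constant times $\varepsilon$. For $w_{12}$, integrate over $(z_1,z_2)=(\sigma_1u,\sigma_2u)$ with $|u-1|\le\varepsilon$ and $\sigma_3z_3>0$. For $w_{23}$, use $\tau$ in the same way.
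- The weight $w_{13}$ is exponentially small provided that $\{1,3\}$ is inactive in every $\rho$ that agrees with $\sigma$ on $P$. In that case its integrand vanishes unless $\sigma_kz_k\le0$ for some $k\in P$. At such points $\varphi_k$ is at most $\sqrt2\,e^{-1/(4\varepsilon^2)}$ times the $N(\sigma_k,2\varepsilon^2)$ density.

To check the proviso in (a) and (b), let $\rho$ agree with $\sigma$ on $P$ and satisfy $\rho_1\ne\rho_3$.

(a) Here $\sigma_1=\tau_3=-\sigma_2$. By symmetry, assume $\rho_1=-\sigma_2$ and $\rho_3=\sigma_2$. Since $\rho_3\ne\tau_3$, we have $3\notin P$, and hence $\rho=\sigma$. The active pair in $\sigma$ is $\{1,2\}$, so the proviso holds. Both $w_2$ and $w_{13}$ are exponentially small, and (A.2) fails.

(b) We may assume that (a) applies under no labeling. Then $\sigma_2\ne\tau_2$, so $\tau_3=-\sigma_1$, and $P$ is a nonempty subset of $\{1,3\}$. It follows that $\rho_1=\sigma_1$. If $\{1,3\}$ were active in $\rho$, then (a) would apply to the pairs $\{2,1\}$ and $\{1,3\}$. So the proviso holds. Now $w_{13}$ and at least one of $w_1,w_3$ are exponentially small, and (A.3) fails.

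(c) Consider the points $(\sigma_1,\sigma_2,2\sigma_3)$ and $(\tau_1,2\tau_2,2\tau_3)$. Give $Z_k$ a continuous density that is positive at the $k$th coordinates of both points and is supported within distance $1/4$ of these coordinates. Then $w_{12},w_{23}>0$ and $w_2=w_{13}=0$, so (A.2) fails. □

**Lemma A.5.** *If at most one pair of a triple is ever active, the triple is a twin. If two different pairs are active, and different pairs are active only in opposite sign vectors, the triple is a chain.*

**Proof.** Suppose no pair other than $\{1,2\}$ is active. Column 3 and row 3 give $r_{13}=r_{23}$ and $r_{31}=r_{32}$. The other four comparisons show that these numbers are at most $r_{12}$ and $r_{21}$. The triple is a twin.

In the second case, label the products so that $\{1,2\}$ is active in $\sigma$ and $\{2,3\}$ is active in $-\sigma$. After exchanging 1 and 3 if necessary, $\sigma=(1,-1,1)$. Any active pair differs from one of these two, so it can be active only in $\pm\sigma$. The other four comparisons are therefore ties:
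$$r_{12}=r_{13}=r_{23},\qquad r_{21}=r_{31}=r_{32}.$$
Activity in $\sigma$ gives $r_{12}>r_{32}$, so the triple is a chain. □

### A.4. The Characterizations

**Proof of Theorem 2.** We have seen that (a) implies (b), and (b) clearly implies (c). Lemmas A.4(b) and A.5 show that (c) implies (d).

*(d) implies (e).* We use induction on $n$, the case $n=1$ being immediate. Subtracting the smallest entry of $r$ from all entries preserves (1) and (d), and is undone by a step with one rung. We may thus assume that some off-diagonal entry is zero.

Among the pairs with $\min\{r_{ij},r_{ji}\}=0$, let $\theta$ be the least value of $\max\{r_{ij},r_{ji}\}$. Call a pair *separated* if its two margins are $0$ and $\theta$. For a separated pair $\{i,j\}$ and a third product $k$, there are three possibilities.

1. The triple is a chain. Then all three pairs are separated.
2. The triple is a twin whose distinguished pair is $\{i,j\}$. Then the four margins between $k$ and $\{i,j\}$ vanish, so $\theta=0$ and all three pairs are separated.
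3. The triple is a twin whose distinguished pair is, say, $\{i,k\}$. Then $r_{kj}=r_{ij}$, $r_{jk}=r_{ji}$, and $r_{ik},r_{ki}\ge\theta$.

In each case, $k$ is separated from $i$ or from $j$. Hence "equal or not separated" is an equivalence relation with at least two classes. By case 3 and (1), all margins within a class are at least $\theta$.

Suppose $\theta>0$. By case 3, all positive margins between two given classes point in the same direction. Representatives of three different classes must fall under case 1, so the classes are linearly ordered. If $\theta=0$, order them arbitrarily.

Thus $r$ has the form (3), with the classes as rungs. Each $r^h$ satisfies (1) and (d), so it is a nested ladder by induction.

*(e) implies (a).* We use induction on the construction. By Proposition 1,
$$G(y)=G_0\big(y(N_1),\dots,y(N_m)\big)+\sum_hG_h(y_{N_h}).$$
Each $G_h$ with $h\ge1$ is M$^\natural$-convex by induction. The sums $D(N_h)$ are independent and log-concave, so $G_0$ is M$^\natural$-convex by Theorem 1. All these functions are finite, so Fenchel duality gives
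$$G^*(p-t\mathbf e)=\min_{s\in\mathbb R^m}\Big\{G_0^*(s-t\mathbf e)+\sum_hG_h^*(p_{N_h}-s_h\mathbf e)\Big\}.$$
By (F1), every term is submodular in $(p,s,t)$. Minimizing over $s$ preserves submodularity, so $G$ is M$^\natural$-convex by (F1). □

**Proof of Corollary 1.** Sufficiency follows from Theorem 2.

For necessity, constant demands show that $H$ is M$^\natural$-convex. We recover a network as in the polyhedral case treated by Murota and Shioura (2000). The function $H$ is the support function of a compact convex set $C$. By (F1),
$$\tilde C=\{(p_0,p)\mid p-p_0\mathbf e\in C\}$$
is a sublattice of $\mathbb R^{n+1}$, and it is invariant under adding constants. The numbers $d_{ij}=\max_{\tilde C}(p_i-p_j)$, for $0\le i,j\le n$, satisfy the triangle inequality.

Suppose $v_i-v_j\le d_{ij}$ for all $i,j$. Choose $p^{ij}\in\tilde C$ with $p^{ij}_i=v_i$ and $p^{ij}_j\le v_j$. Then $v=\bigvee_i\bigwedge_jp^{ij}\in\tilde C$. Hence these inequalities describe $\tilde C$.

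Set $r_{ij}=d_{i0}+d_{0j}-d_{ij}$. This matrix is nonnegative and satisfies (1). The substitution $\pi_i=d_{i0}-p_i$ gives $H(z)=\sum_id_{i0}z_i+Q_r(z)$. Theorem 2 now applies. □

**Proof of Theorem 3.** Statement (a) implies (b) by (F2). Lemmas A.4(c) and A.5 show that (b) implies (c).

Assume (c). A chain is never a twin, so every step with $\theta>0$ constructed in the proof of Theorem 2 has at most two rungs.

Let $m\le2$ and let $D$ be any integrable vector. After normal smoothing, the Hessian of $\mathbb E[\Lambda_m(y-D)]$ is an average of matrices of the form in Lemma A.3, so it has that form itself. Condition (A.4) is vacuous for $m\le2$. The function is therefore M$^\natural$-convex, and the induction proving that (e) implies (a) in Theorem 2 applies unchanged. □

**Proof of Theorem 4(a) and (b).** Within a triple, call an off-diagonal entry *dominant* if it exceeds the other off-diagonal entry of its row or of its column. Under the hypothesis of (a), formula (A.6) and Lemma A.4(a) show that no two dominant entries share a row or a column. That is, no two are adjacent in the hexagon
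$$r_{12},\ r_{13},\ r_{23},\ r_{21},\ r_{31},\ r_{32}.$$
If the dominant entries form an opposite pair, the triple is a twin by Lemma A.5. Otherwise, after relabeling, they lie in $\{r_{12},r_{23},r_{31}\}$. This gives the first inequalities in (4). Twins satisfy (b) by Theorem 3, so we assume these inequalities for the rest of the proof.

By (A.6), $\kappa_{12}$ vanishes for $z_1<0$, and for $z_1>0$ it equals a function $u(z_3)$ of the sign of $z_3$. Likewise, $\kappa_{23}$ vanishes for $z_2<0$, and for $z_2>0$ it equals a function $v(z_1)$ of the sign of $z_1$. Greedy allocation gives $\kappa_{123}=r_{13}$ where $z_1>0>z_3$.

The jump $\kappa_2$ equals $r_{22}$ minus two marginal gains in the maximum in (2): the gain from a small shortage of product 2 and the gain from a small surplus. This yields the following values.

| Signs of $(z_1,z_3)$ | $\kappa_2$ | $u(z_3)\,v(z_1)$ |
|---|---|---|
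| $(+,-)$ | $r_{22}-r_{12}-r_{23}+r_{13}$ | $(r_{12}-r_{13})(r_{23}-r_{13})$ |
| $(+,+)$ | $r_{22}-r_{12}$ | $(r_{12}-r_{32})(r_{23}-r_{13})$ |
| $(-,-)$ | $r_{22}-r_{23}$ | $(r_{12}-r_{13})(r_{23}-r_{21})$ |
| $(-,+)$ | $r_{22}-r_{21}$ or $r_{22}-r_{32}$ | $(r_{12}-r_{32})(r_{23}-r_{21})$ |

For (a), take $Z_1\sim N(1,\varepsilon^2)$, $Z_3\sim N(-1,\varepsilon^2)$, and $Z_2\sim N(0,\varepsilon^{-2})$. Since $r_{13}$ is not dominant, $w_{13}$ is exponentially small. For $S\ni2$, the ratio $w_S/\varphi_2(0)$ tends to the value of $\kappa_S$ in the region $z_1>0>z_3$. In the limit, (A.2) becomes
$$(r_{12}-r_{13})(r_{23}-r_{13})\le r_{13}(r_{22}-r_{12}-r_{23}+r_{13}),$$
which is $r_{12}r_{23}\le r_{13}r_{22}$. Rotating the labels proves (a).

For (b), assume (4). Then $r_{13}\kappa_2\ge uv$ in every row of the table. The first row is the inequality just displayed. The other rows follow from $r_{13}r_{22}\ge r_{12}r_{23}$ and $r_{13}\le\min\{r_{12},r_{23}\}$. After smoothing, (A.1) and independence give
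$$w_{12}w_{23}=\mathbb E[u(Z_3)v(Z_1)]\int_0^\infty\!\!\int_0^\infty\varphi_1(s)\,\varphi_2(-s)\varphi_2(t)\,\varphi_3(-t)\,ds\,dt,$$
$$w_2w_{123}\ge\mathbb E[r_{13}\kappa_2(Z_1,0,Z_3)]\int_0^\infty\!\!\int_0^\infty\varphi_1(s)\,\varphi_2(0)\varphi_2(t-s)\,\varphi_3(-t)\,ds\,dt.$$
Log-concavity gives $\varphi_2(0)\varphi_2(t-s)\ge\varphi_2(-s)\varphi_2(t)$. Hence (A.2) holds, which means $A_{13}A_{22}\ge A_{12}A_{23}$. The two rotated inequalities hold by symmetry.

These inequalities persist when the diagonal of $A$ increases. By the cofactor formula, $A+\lambda I$ is the inverse of an M-matrix for every $\lambda>0$. By (F3), $G+\frac\lambda2\|\cdot\|^2$ is S-convex and has a submodular conjugate. These conjugates increase to $G^*$ as $\lambda\downarrow0$, so $G^*$ is submodular. This remains true when the smoothing is removed.

Finally, let $x\le x'$, $q\in q^*(x)$, and $q'\in q^*(x')$. Apply (F4) with $y=x+q$, $y'=x'+q'$, and $\delta_1=(q'-q)^+$. The resulting $\delta_2$ satisfies $\delta_2\le(q-q')^+$. The orders $(q\vee q')-\delta_2$ at $x$ and $(q\wedge q')+\delta_2$ at $x'$ are feasible and have no larger total cost, so both are optimal. The first is at least $q'$ and the second is at most $q$. This is the substitute property. □

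**Proof of Theorem 4(c).** Suppose the property holds for all independent log-concave demands. The four products contain no twin, so all their triples are cyclic by (a).

Label the products so that $r_{12}>r_{13}>r_{14}$. The triples containing product 1 then have cyclic orders $(1,2,3)$, $(1,2,4)$, and $(1,3,4)$. By (4), $r_{34}>r_{31}>r_{32}$, so the remaining triple has order $(2,3,4)$. Using (4) again,
$$r_{23}>r_{13}>r_{43}>0,\qquad g_1:=r_{12}-r_{13}>0,\qquad g_4:=r_{42}-r_{43}>0.$$
Positivity of $r_{43}$ follows from $r_{43}r_{11}\ge r_{41}r_{13}>0$.

Fix $(z_1,z_3,z_4)=(1,-4,2)$ and vary $z_2$. For $z_2>0$, demand 3 is served by products 2, 1, and 4 in that order. There are kinks at $z_2=4,3,1$, belonging to the sets $\{2,3\}$, $\{1,2,3\}$, and $\{1,2,3,4\}$.

For $z_2<0$, products 1 and 4 are diverted from demand 3 to demand 2, with unit gains $g_1$ and $g_4$. The first kink below zero belongs to
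$$T=\{1,2\}\ \text{ if }g_1>g_4,\qquad T=\{2,4\}\ \text{ if }g_1<g_4,\qquad T=\{1,2,4\}\ \text{ if }g_1=g_4.$$

Let $Z_1,Z_3,Z_4$ equal the constants above. Let $Z_2$ be uniform on the interval that starts $1/2$ below this kink and ends at $5$. The subset sums of $1,-4,2$ are distinct, so near this segment $Q_r$ is a linear function plus multiples of $z(S)^+$ for
$$S=\{2\},\ \{2,3\},\ \{1,2,3\},\ \{1,2,3,4\},\ T.$$
Hence $G$ is locally quadratic, with Hessian $\sum_Sw_S\mathbf e_S\mathbf e_S^T$ over these five sets. All the weights are positive, except that $w_2$ may vanish.

We apply Lemma A.2. In each case below, the restrictions to $F$ of the vectors $\mathbf e_S$ with $S\neq\{2\}$ span $\mathbb R^F$, so $A_{FF}$ is nonsingular and $\beta\ge0$. Let $E_j$ denote row $j$ of $A_{FF}\beta=A_{Fi}$.

*Case $1\in T$.* Take $F=\{1,2,3\}$ and $i=4$. The difference $E_2-E_1$ reads $w_2\beta_2+w_{23}(\beta_2+\beta_3)=0$, so $\beta_2=\beta_3=0$. Then $E_3$ gives
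$$\beta_1=\frac{w_{1234}}{w_{123}+w_{1234}}\in(0,1).$$
However, $E_2-E_3$ gives $\beta_1=0$ if $T=\{1,2\}$ and $\beta_1=1$ if $T=\{1,2,4\}$. This is a contradiction.

*Case $T=\{2,4\}$.* Take $F=\{2,3,4\}$ and $i=1$. The difference $E_2-E_3$ reads $w_2\beta_2+w_T(\beta_2+\beta_4)=0$, so $\beta_2=\beta_4=0$. Then $E_4$ gives $\beta_3=1$, and $E_3$ gives $w_{23}=0$. This is again a contradiction. □

## References

Balkanski E, Paes Leme R (2020) On the construction of substitutes. *Math. Oper. Res.* 45(1):272–291.

Bassok Y, Anupindi R, Akella R (1999) Single-period multiproduct inventory models with substitution. *Oper. Res.* 47(4):632–642.

Chen X, Li M (2021) M$^\natural$-convexity and its applications in operations. *Oper. Res.* 69(5):1396–1408.

Chen X, Li M (2022) S-convexity and gross substitutability. *Oper. Res.*, https://doi.org/10.1287/opre.2022.2394.

Curtis EB, Ingerman D, Morrow JA (1998) Circular planar graphs and resistor networks. *Linear Algebra Appl.* 283:115–150.

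Feng Y, Xu J, Zheng S (2019) Dynamic optimal policy for an inventory system of two substitutable products with positive replenishment leadtimes. *Oper. Res.*, https://doi.org/10.1287/opre.2019.1854.

Fomin S (2001) Loop-erased walks and total positivity. *Trans. Amer. Math. Soc.* 353(9):3563–3583.

Galichon A, Hsieh YW, Sylvestre M (2026) Monotone comparative statics under dual submodularity, with an application to aggregate deferred acceptance. Preprint, arXiv:2304.12171, version of October 2026.

Hirai H, Murota K (2004) M-convex functions and tree metrics. *Japan J. Indust. Appl. Math.* 21(3):391–403.

Ignall E, Veinott AF (1969) Optimality of myopic inventory policies for several substitute products. *Management Sci.* 15(5):284–304.

Kalmanson K (1975) Edgeconvex circuits and the traveling salesman problem. *Canadian J. Math.* 27(5):1000–1010.

Karlin S (1968) *Total Positivity*, vol. 1 (Stanford University Press, Stanford, CA).

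Karlin S, McGregor J (1959) Coincidence probabilities. *Pacific J. Math.* 9(4):1141–1164.

Keilson J, Kester A (1977) Monotone matrices and monotone Markov processes. *Stochastic Processes Appl.* 5(3):231–241.

Murota K (2003) *Discrete Convex Analysis* (SIAM, Philadelphia).

Murota K, Shioura A (2000) Extension of M-convexity and L-convexity to polyhedral convex functions. *Adv. Appl. Math.* 25(4):352–427.

Murota K, Shioura A (2004) Conjugacy relationship between M-convex and L-convex functions in continuous variables. *Math. Programming* 101(3):415–433.

Netessine S, Dobson G, Shumsky RA (2002) Flexible service capacity: Optimal investment and the impact of demand correlation. *Oper. Res.* 50(2):375–388.

Robinson LW (1990) Optimal and approximate policies in multiperiod, multilocation inventory models with transshipments. *Oper. Res.* 38(2):278–295.

Song JS, Xue Z (2007) Demand management and inventory control for substitutable products. Working paper, Duke University, Durham, NC.

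Van Mieghem JA, Rudi N (2002) Newsvendor networks: Inventory management and capacity investment with discretionary activities. *Manufacturing Service Oper. Management* 4(4):313–335.
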